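# Good Arm Identification under Arbitrary Structure: The Price of Serving All Outputs at Once Is $e$

Claude

*Autonomous unpublished manuscript*

## Abstract

In good arm identification (GAI), an agent announces one by one the arms whose means reach a threshold, and wants the $\lambda$-th announcement to come early for every $\lambda$. For unrelated arms, these goals are known to be compatible as the error rate $\delta$ tends to zero. We study GAI when the mean vector lies in an arbitrary known set, such as the monotone dose–response curves or a linear model, and find that the goals can conflict. We determine the exact set of attainable vectors of expected output times, to first order in $\log(1/\delta)$, and give an algorithm that achieves the best compromise on every instance. We then show that the conflict is universally bounded. Under every structure, one algorithm is within a factor $e+o(1)$ of the best algorithm that is told $\lambda$, for all $\lambda$ at once. The constant $e$ cannot be improved, and the worst structure is simply a known ordering of the arms. Our bounds are non-asymptotic, with remainders that are linear in the dimension of the model and logarithmic in the number of arms.

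## 1 Introduction

In a pure-exploration bandit problem, an agent samples from $K$ unknown reward distributions, called arms, in order to answer a question about their means. The answer may be wrong with probability at most $\delta$, and the number of samples should be small. Standard examples are best arm identification (Kaufmann et al., 2016) and the classification of all arms against a threshold (Locatelli et al., 2016, in the fixed-budget setting).

When there is one question and one stopping time, the optimal coefficient of $\log(1/\delta)$ is well understood (Chernoff, 1959; Garivier & Kaufmann, 2016). This remains true when the arms are structured and several answers are correct (Degenne & Koolen, 2019).

Kano et al. (2019) introduced a problem with many stopping times. In *good arm identification* (GAI), an arm is good if its mean is at least a threshold $\xi$. The agent outputs good arms at rounds $\tau_1\le\tau_2\le\cdots$ and tries to make all of these rounds small. Their HDoC algorithm, which is not told $\lambda$, nearly matches the lower bound on $\mathbb E[\tau_\lambda]$ for algorithms designed for that $\lambda$ alone. Cho et al. (2025) obtained the exact leading constants. Katz-Samuels & Jamieson (2020), Jourdan et al. (2023) and Li & Cheung (2026) studied the cost of finding good arms at moderate confidence. In all of this work, a sample from one arm says nothing about the others.

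Dose finding, a main application of GAI, is rarely like this. Suppose that efficacy is known to increase with the dose. The quickest way to report one effective dose is to test the highest one. The quickest way to report five is to test only the fifth highest, because its efficacy implies that of the other four. Patients assigned under the first design contribute nothing to the second. Earlier work on thresholds under monotone or linear structure (Garivier et al., 2017; Cheshire et al., 2020; Ochoa Rivera & Tewari, 2024) considers one final answer, and so does not meet this conflict.

We ask how well $\tau_1,\tau_2,\dots$ can be minimized together under an arbitrary known structure. We make four contributions.

First, we characterize all attainable trade-offs between the expected output times, and attain the best one on every instance (Theorems 1 and 3, Corollary 1).

Second, we give an algorithm that, under any structure, loses at most a factor $e+o(1)$ for every $\lambda$. The comparison is with any correct algorithm, even one tuned to $\lambda$ and to the instance. It applies as soon as $\log(1/\delta)$ dominates the dimension of the model, up to a logarithmic factor.

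Third, we show that $e$ is optimal. Among all structures with given costs for the individual values of $\lambda$, monotone dose–response has the smallest attainable region (Theorem 4).

Fourth, we show that $e$ is also optimal for linear models. For these models, under a hardness assumption on 3SAT, no polynomial-time algorithm comes within any constant factor (Theorem 5).

The constant $e$ comes from *online bidding*. In that problem, randomly shifted geometric bids are a folklore strategy, which Chrobak et al. (2008) proved optimal. We borrow that strategy and their interval description of bid sequences. What we add is the statistical theory showing that structured GAI is never worse than bidding, although the costs must be learned, and that it coincides with bidding for ordered arms.

## 2 Structured Good Arm Identification

This section states the problem and then the lower bound. Table 1 collects the notation.

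### 2.1 Problem Formulation

Fix $K\ge2$, $b\in(0,1/2)$, $I=[b,1-b]$ and $\xi\in(b,1-b)$. Arm $i\in[K]$ gives independent Bernoulli rewards with mean $\mu_i$. The agent knows a set $\mathcal M\subseteq I^K$, called the *model*, that contains $\mu$. Let
$$\mathcal M_i^+=\{\nu\in\mathcal M:\nu_i\ge\xi\},\qquad \mathcal M_i^-=\{\nu\in\mathcal M:\nu_i<\xi\}.$$
We assume only that these sets are nonempty, so that no arm's status is known in advance. Let $D\le K$ be the dimension of the linear span of $\mathcal M$.

The agent pulls one arm per round and may randomize. After any round it may output arms that it has not output before, and it may stop. Outputs are irrevocable. Let $\tau_\lambda$ be the round of the $\lambda$-th output or of stopping, whichever is earlier. Thus $\tau_K$ is the length of the whole experiment. Let $m$ be the number of good arms. The following definitions are those of Kano et al. (2019), restricted to $\mathcal M$.

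**Definition 1 ($(\lambda,\delta)$-PAC).** An algorithm is $(\lambda,\delta)$-PAC if the following holds for every $\mu\in\mathcal M$.

- If $m\ge\lambda$, the probability that it stops with fewer than $\lambda$ outputs, or has a bad arm among its first $\lambda$ outputs, is at most $\delta$.
- If $m<\lambda$, the probability that it makes $\lambda$ outputs is at most $\delta$.

**Definition 2 ($\delta$-PAC).** An algorithm is $\delta$-PAC if Definition 1 holds for each $\lambda\in[K]$.

Running forever does not count as an error, since it can be unavoidable when a mean equals $\xi$.

**Table 1: Notation list**

| Symbol | Meaning |
|---|---|
| $L$ | $\log(1/\delta)$ |
| $d(x,y)$ | Binary relative entropy |
| $N(t)$ | Vector of pull counts after round $t$ |
| $\lvert w\rvert$ | $\sum_j w_j$, for an allocation $w\in[0,\infty)^K$ |
| $\mathrm{KL}_w(x,\nu)$ | $\sum_j w_j\,d(x_j,\nu_j)$ |
| $T_\lambda(\mu)$ | Optimal cost of $\tau_\lambda$ alone, in units of $L$ |
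| $\mathcal R(\mu)$ | Region of attainable cost vectors |
| $\rho(\mu)$ | Price of serving all $\lambda$ at once |
| $C$ | A constant depending only on $b$, which may change between uses |

### 2.2 Lower Bound on the Sample Complexity

Let $x\in I^K$. An allocation $w$ *excludes* a set $\mathcal A\subseteq\mathcal M$ at $x$ if $\mathrm{KL}_w(x,\nu)\ge1$ for all $\nu\in\mathcal A$. Let $\mathcal W_\lambda(x)$ be the set of allocations that, at $x$,

- exclude $\mathcal M_i^-$ for at least $\lambda$ arms $i$, or
- exclude one of $\mathcal M_i^-$ and $\mathcal M_i^+$ for every arm $i$.

These sets are closed, are preserved when coordinates increase, and shrink as $\lambda$ grows. Define
$$T_\lambda(x)=\min\{|w|:w\in\mathcal W_\lambda(x)\},\qquad \min\emptyset=\infty.$$
We write $T_\lambda$ for $T_\lambda(\mu)$. For $\lambda\le m$, it is the characteristic time of Degenne & Koolen (2019) for the task of naming $\lambda$ good arms.

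Samples cannot be taken back, which suggests the next definition.

**Definition 3 (Chains).** An *$\ell$-chain* for $x$ is a sequence $w^1\le\cdots\le w^\ell$, ordered coordinatewise, with $w^\lambda\in\mathcal W_\lambda(x)$. We put $w^0=0$. A *random chain* is a finitely supported distribution on chains.

We consider instances with $T_1<\infty$, and let $\bar\ell$ be the largest index with $T_{\bar\ell}<\infty$. Let $\mathcal R(\mu)$ be the closure of
$$\{t\in\mathbb R^{\bar\ell}:\text{ some random $\bar\ell$-chain for $\mu$ has }\mathbb E|w^\lambda|\le t_\lambda\text{ for all }\lambda\le\bar\ell\}.$$
For weights $\alpha\in[0,\infty)^K$, put
$$\rho_\alpha(\mu)=\inf_{t\in\mathcal R(\mu)}\ \max_{\lambda\le\bar\ell}\ \alpha_\lambda\frac{t_\lambda}{T_\lambda}.$$
The *price* $\rho(\mu)$ is this quantity for $\alpha=(1,\dots,1)$.

**Example 1 (No structure).** Let $\mathcal M=I^K$. Settling arm $i$ requires exactly that $w_i\,d(\mu_i,\xi)\ge1$. The optimal allocations can therefore be nested: add the good arms in decreasing order of mean, and then the bad arms. Hence $\rho(\mu)=1$.

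**Example 2 (Known order).** Let $\mathcal M_\downarrow=\{\nu\in I^K:\nu_1\ge\cdots\ge\nu_K\}$. Suppose that $\mu_K>\xi$, and put $c_j=1/d(\mu_j,\xi)$. If $\nu_i<\xi$, then $\nu_j<\xi$ for all $j\ge i$. Moreover, $(\mu_1,\dots,\mu_{i-1},\xi-\epsilon,\dots,\xi-\epsilon)$ lies in the model for small $\epsilon>0$. The infimum of $\mathrm{KL}_w(\mu,\cdot)$ over $\mathcal M_i^-$ is therefore $\sum_{j\ge i}w_j/c_j$, and
$$\mathcal W_\lambda(\mu)=\Big\{w:\sum_{j\ge\lambda}w_j/c_j\ge1\Big\},\qquad T_\lambda=c_\lambda.\tag{1}$$

The following theorem is proved in Section 5.

**Theorem 1.** *Let $\mu\in\mathcal M$ and $\eta\in(0,1/10]$. Suppose that $T_\ell<\infty$ and*
$$L\ge\frac{D+1}{b^2\eta^2}\log\frac{6KT_\ell}{b\eta^2}.\tag{2}$$

*(a) If $\ell\le m$, every $(\ell,\delta)$-PAC algorithm satisfies $\mathbb E[\tau_\ell]\ge(1-5\eta)T_\ell L$.*

*(b) For every $\delta$-PAC algorithm, there is a random $\ell$-chain for $\mu$ such that*
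$$\mathbb E[\tau_\lambda]\ge(1-5\eta)\,L\,\mathbb E|w^\lambda|\qquad\text{for all }\lambda\le\ell.$$

Part (a) is a finite-confidence form of the bound of Degenne & Koolen (2019). Part (b) constrains the output times jointly.

## 3 Algorithms

We first explain why two natural designs fail. We then present our algorithm and its guarantees.

### 3.1 Naive Algorithms

Consider Example 2. One design certifies the arms one at a time, cheapest first, as HDoC does. Its chain has $|w^\lambda|=c_1+\cdots+c_\lambda$. This is nearly $\lambda T_\lambda$ when the means are close together.

Another design uses the optimal allocation for classifying all arms. Its chain has $|w^\lambda|=c_K$ for every $\lambda$, and $c_K/T_1$ can be arbitrarily large.

A good design must skip some values of $\lambda$ and serve others. It must choose them while the costs $T_\lambda$ are still unknown.

### 3.2 Proposed Algorithm

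Our algorithm, *Bid-and-Certify* (BC), runs in phases with geometrically growing bids. In each phase it estimates $\mu$ just accurately enough to plan allocations of the size of the current bid. It then carries out the plan on fresh samples. BC-Single plans one allocation per phase, and BC-Chain plans a chain.

For the estimate, let $f_1,\dots,f_K\in\mathbb R^D$ be the rows of a matrix whose columns form a basis of the span of $\mathcal M$. By the theorem of Kiefer & Wolfowitz (1960), there is a distribution $\pi$ on $[K]$ such that $V=\sum_j\pi_jf_jf_j^\top$ is invertible and $f_i^\top V^{-1}f_i\le D$ for all $i$. A pull of arm $J\sim\pi$ with reward $X$ gives the unbiased estimates
$$Z_i=f_i^\top V^{-1}f_J\,X\qquad(i\in[K]).\tag{3}$$

Fix $\eta\in(0,1/10]$. Set $(\Gamma,H)=(1,1)$ for BC-Single and $(\Gamma,H)=(2/\eta,\,2/\eta^2)$ for BC-Chain. With $U$ uniform on $[0,1)$, phase $k\ge1$ uses
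$$B_k=b\,e^{H(k-1+U)},\qquad p=\frac{\eta e^{-2H}}{\Gamma},\qquad \epsilon_k=\frac{\eta b}{\sqrt{\Gamma B_k}},\qquad r_k=\frac{\eta bp}{\Gamma B_k},$$
$$\beta_k=\log\frac{2Kk^2}{\delta},\qquad s_k=\Big\lceil\frac{4D}{\epsilon_k^2}\log\frac{2K}{p}\Big\rceil,\qquad n_k=\frac{\beta_k}{1-5\eta}+\frac{D\log(3/r_k)+\log(2K/p)}{2b^2\eta^2}.$$

**Algorithm 1: BC-Single / BC-Chain**

*Input:* $\delta$, $\eta$, and weights $\alpha$ for BC-Chain. Draw $U$. For $k=1,2,\dots$:

1. **Estimate.** Make $s_k$ pulls of arms drawn independently from $\pi$. Let $x$ be the average of the vectors (3), clipped to $I^K$.
2. **Bid.** Let $\ell$ be the largest index with $T_\ell(x)\le B_k$. If there is none, go to the next phase.
3. **Plan.**
   - BC-Single: let $w^1=\cdots=w^\ell$ be a minimizer in the definition of $T_\ell(x)$.
   - BC-Chain: among random $\ell$-chains for $x$ that always have $|w^\ell|\le\Gamma T_\ell(x)$, take one minimizing $\max_{\lambda\le\ell}\alpha_\lambda\mathbb E|w^\lambda|/T_\lambda(x)$. Draw $w^1,\dots,w^\ell$ from it.
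4. **Certify.** For $\lambda=1,\dots,\ell$, perform *check $\lambda$*:
   - Pull each arm $j$ an independent $\mathrm{Poisson}(n_k(w_j^\lambda-w_j^{\lambda-1}))$ number of times.
   - Let $S(\nu)$ be the log-likelihood ratio of $x$ against $\nu$ on all rewards collected so far in Step 4 of this phase. Call a set *rejected* if $S(\nu)\ge\beta_k$ for all its elements $\nu$.
   - Output every new arm $i$ for which $\mathcal M_i^-$ is rejected.
   - Stop if $\mathcal M_i^+$ is rejected for every arm $i$ not yet output.

The minimum in Step 3 exists, because the admissible chains form a nonempty compact set. The plan depends only on $(x,\ell)$, which takes countably many values.

Appendix A proves correctness, and Appendix B proves the bounds on the output times.

**Theorem 2.** *BC-Single and BC-Chain are $\delta$-PAC.*

**Theorem 3.** *Consider any model, any $\mu\in\mathcal M$, any $\delta\in(0,1)$ and any $\lambda$ with $T_\lambda<\infty$. Put $\Lambda_\lambda=D\log(K(1+T_\lambda)/\eta)$. Then BC-Single satisfies*
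$$\mathbb E[\tau_\lambda]\le(1+C\eta)\,e\,T_\lambda\,\big(L+C\eta^{-2}\Lambda_\lambda\big),\tag{4}$$
*and BC-Chain satisfies*
$$\alpha_\lambda\mathbb E[\tau_\lambda]\le(1+C\eta)\,\rho_\alpha(\mu)\,T_\lambda\,\big(L+Ce^{3/\eta^2}\Lambda_\lambda\big).\tag{5}$$

Compare (4) with Theorem 1(a). For every $\lambda\le m$ with $L\ge C\eta^{-3}\Lambda_\lambda$, BC-Single is within a factor $(1+C\eta)e$ of every $(\lambda,\delta)$-PAC algorithm. This requires no convexity of the model, no gaps between arms, and no uniqueness of optimal allocations.

**Corollary 1.** *(a) A vector $t\in\mathbb R^{\bar\ell}$ lies in $\mathcal R(\mu)$ if and only if some family of $\delta$-PAC algorithms satisfies $\limsup_{\delta\to0}\mathbb E[\tau_\lambda]/L\le t_\lambda$ for all $\lambda\le\bar\ell$.*

*(b) Every family of $\delta$-PAC algorithms satisfies*
$$\liminf_{\delta\to0}\ \max_{\lambda\le\bar\ell}\frac{\mathbb E[\tau_\lambda]}{T_\lambda L}\ge\rho(\mu).$$
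*For one family, the limit exists and equals $\rho(\mu)$ at every instance.*

*(c) For every model and instance, $\rho(\mu)\le e$.*

*Proof.* The lower bounds follow from Theorem 1(b) with $\ell=\bar\ell$, by letting $\delta\to0$ and then $\eta\to0$.

For the upper bounds, take $\eta=(\log L)^{-1/3}$ once $L$ is large. The remainders in (4) and (5) are then $o(L)$. For (a), use BC-Chain with $\alpha_\lambda=T_\lambda/t_\lambda$ for $\lambda\le\bar\ell$ and $\alpha_\lambda=0$ otherwise, so that $\rho_\alpha(\mu)\le1$. For (b), use $\alpha=(1,\dots,1)$. For (c), apply the lower bound in (b) to BC-Single. ∎

**Remark 1.** The proofs of Theorems 1–3 use only that $\mathcal M_i^+$ and $\mathcal M_i^-$ are nonempty and partition $\mathcal M$. "Arm $i$ is good" may therefore be any nontrivial property of $\mu$. Examples are beating a placebo of unknown mean and being within $\epsilon$ of the best arm.

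**Remark 2.** If $\alpha$ is the $\lambda$-th unit vector with $\lambda\le\bar\ell$, then $\rho_\alpha(\mu)=1$. So an agent that is told $\lambda$ attains $T_\lambda L$ to first order, and $\rho(\mu)$ is exactly the cost of not being told.

**Remark 3.** Planning from a preliminary estimate goes back to Kiefer & Sacks (1963). The rejection rule is the split likelihood ratio test of Wasserman et al. (2020).

### 3.3 Gap between Lower and Upper Bounds

The leading terms match, so only the remainders are in question. Neither the dimension nor $\log K$ can be removed from them.

**Proposition 1.** *Let $b=1/4$, $\xi=1/2$ and $\delta\le1/8$, and consider any $\delta$-PAC algorithm.*

*(a) If $\mathcal M=I^K$, so that $D=K$, some instance has $T_1\le8$ and $\mathbb E[\tau_1]\ge D/8$.*

*(b) If $\mathcal M=\mathcal M_\downarrow$, some instance has $T_m\le8$ and $\mathbb E[\tau_m]\ge\frac14\log_2(K/2)$.*

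The proof is in Appendix E. On the instances in (b), an agent that is told $\lambda=m$ tests arm $m$ alone and needs $O(L)$ pulls. Hence no constant price is possible when $L=o(\log K)$.

We do not know whether the product $D\log K$ is needed. We also do not know whether the exponential dependence on $1/\eta$ in (5) can be avoided. It arises because BC-Chain looks ahead over many scales of cost.

## 4 Worst-Case Settings

We now show that the constant $e$ is sharp in two familiar models.

### 4.1 Dose-Finding Settings

Let $0<c_1\le\cdots\le c_\ell$. A *bid sequence* is a sequence of integers $0=j_0<j_1<\cdots<j_h=\ell$. Its payment at level $\lambda$ is
$$P_\lambda=\sum_{q:\ j_{q-1}<\lambda}c_{j_q}.$$
This is the sum of the bids up to the first one whose index reaches $\lambda$. Let $\mathcal B(c)$ be the set of vectors that dominate a convex combination of payment vectors.

**Theorem 4.** *(a) For every model and instance, $\mathcal R(\mu)\supseteq\mathcal B(T_1,\dots,T_{\bar\ell})$.*

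*(b) For $\mathcal M_\downarrow$ and $\mu_K>\xi$, equality holds.*

*(c) Let $\rho_K^*$ be the supremum of $\rho(\mu)$ over all models and instances with $K$ arms. Then $\rho_K^*$ equals the supremum over $\mathcal M_\downarrow$ alone, and*
$$e\Big(1-\frac{3}{2\sqrt K}\Big)\le\rho_K^*\le e.$$

The proof is in Appendix C.

The conflict already appears with two doses. If $c_2=2c_1$, the two payment vectors are $(c_1,3c_1)$ and $(2c_1,2c_1)$. The best mixture gives $\rho(\mu)=4/3$.

### 4.2 Linear Settings

Call a model *linear* if it is the intersection of $I^K$ with an affine subspace. Call an algorithm *polynomial-time* if, given a description of the subspace, $\lambda$ and $\delta$, its first $t$ rounds take time polynomial in $t$, $L$ and the length of the description.

**Theorem 5.** *(a) For every $D\ge2$, some linear model of dimension $D$ has an instance with $\rho(\mu)\ge e\big(1-\frac{3}{2\sqrt D}\big)$.*

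*(b) Assume that there is no $\gamma>0$ for which 3SAT on $N$ variables has a randomized algorithm running in time $O(2^{N^{1-\gamma}})$. Let $b=1/4$ and $\xi=1/2$, and fix $\epsilon\in(0,1)$ and $c\ge1$. Then no polynomial-time $(\lambda,\delta)$-PAC algorithm satisfies*
$$\mathbb E[\tau_\lambda]\le2^{(\log_2K)^{1-\epsilon}}\,T_\lambda\,(L+K^c)$$
*for all linear models, instances, $\lambda\le m$ and $\delta$.*

The proof is in Appendix D. Part (b) shows that, under its assumption, the planning in Algorithm 1 cannot be made efficient in general.

## 5 Proof of Theorem 1

The usual transportation inequality constrains the expected allocation. That is not enough here, because $\mathcal W_\lambda(\mu)$ need not be convex. We instead show that the realized allocations form a chain with high probability.

We begin with facts that are also used in Appendix B. For $x,z\in I$ and a reward $X\in\{0,1\}$, let
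$$Y_{x,z}=X\log\frac xz+(1-X)\log\frac{1-x}{1-z}.$$
The logarithm is $1/b$-Lipschitz on $I$, and Pinsker's inequality gives $d(x,z)\ge2(x-z)^2$. Therefore
$$|Y_{x,z}|\le\frac{|x-z|}{b},\qquad Y_{x,z}^2\le\frac{d(x,z)}{2b^2},\qquad |Y_{x,z}-Y_{x,z'}|\le\frac{|z-z'|}{b}.\tag{6}$$
In particular, $d(x,\cdot)$ is $1/b$-Lipschitz and $d\le1/b$. Every allocation in $\mathcal W_1(x)$ excludes a nonempty set, so $T_1(x)\ge b$.

Any $\mathcal A\subseteq\mathcal M$ lies in the unit ball of a $D$-dimensional space under the sup norm. For $r\le1$, the standard volume argument gives an $r$-net of $\mathcal A$ that is contained in $\mathcal A$ and has at most $(3/r)^D$ points.

Call a pair $(\mathcal A,\sigma)$ a *claim* if $\mathcal A\subseteq\mathcal M$ and $\sigma$ is a stopping time with $\mathbb P_\nu[\sigma<\infty]\le2\delta$ for all $\nu\in\mathcal A$. Put
$$t_0=\lfloor T_\ell L/\eta\rfloor,\qquad L'=(1-3\eta)L.$$
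The claim is *unsupported* if $\sigma\le t_0$ and $N(\sigma)/L'$ does not exclude $\mathcal A$ at $\mu$.

**Lemma 1.** *Under (2), a claim is unsupported with $\mathbb P_\mu$-probability at most $\eta b/(2KT_\ell)$.*

*Proof.* We use a truncated change of measure in the manner of Lai & Robbins (1985). Fix $\nu\in\mathcal A$. Let $S_t$ be the log-likelihood ratio of $\mu$ against $\nu$ after $t$ rounds, and let
$$E_\nu=\{\sigma\le t_0,\ \mathrm{KL}_{N(\sigma)}(\mu,\nu)\le(1-2\eta)L\}.$$
Changing measure gives
$$\mathbb P_\mu[E_\nu,\ S_\sigma\le(1-\eta)L]\le2\delta e^{(1-\eta)L}=2e^{-\eta L}.$$

By Hoeffding's lemma and (6), for $u>0$ the process
$$\exp\Big(uS_t-\Big(u+\frac{u^2}{4b^2}\Big)\mathrm{KL}_{N(t)}(\mu,\nu)\Big)$$
is a supermartingale under $\mu$. Take $u=2b^2\eta$. On $E_\nu\cap\{S_\sigma>(1-\eta)L\}$, the process exceeds $e^{b^2\eta^2L}$ at time $\sigma$. Ville's inequality and the previous display give
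$$\mathbb P_\mu[E_\nu]\le3e^{-b^2\eta^2L}.$$

Take an $r$-net of $\mathcal A$ with $r=\eta^2b/T_\ell\le1$. If the claim is unsupported, some $\nu'\in\mathcal A$ has $\mathrm{KL}_{N(\sigma)}(\mu,\nu')<L'$. Moving $\nu'$ to a nearest net point $\nu$ changes this divergence by at most $t_0r/b\le\eta L$, so $E_\nu$ occurs. The probability is thus at most $3(3/r)^De^{-b^2\eta^2L}$. By (2), this is at most $\eta b/(2KT_\ell)$. ∎

*Proof of Theorem 1(a).* Let $\sigma_i=\tau_\ell$ if the agent makes $\ell$ outputs and arm $i$ is among the first $\ell$. Let $\sigma_i=\infty$ otherwise. In both cases of Definition 1, $\mathbb P_\nu[\sigma_i<\infty]\le\delta$ for $\nu\in\mathcal M_i^-$. So $(\mathcal M_i^-,\sigma_i)$ is a claim.

By Lemma 1 and $T_\ell\ge b$, the probability that one of these claims is unsupported is at most $\eta$. The agent stops with fewer than $\ell$ outputs with probability at most $\delta$, and $\delta\le\eta$ by (2).

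Outside these events, either $\tau_\ell>t_0$ or $N(\tau_\ell)/L'\in\mathcal W_\ell(\mu)$. In both cases $\tau_\ell\ge T_\ell L'$. Hence $\mathbb E[\tau_\ell]\ge(1-2\eta)(1-3\eta)T_\ell L$. ∎

*Proof of Theorem 1(b).* Let $\sigma_i^-$ be the round at which arm $i$ is output. Let $\sigma_i^+$ be the round at which the agent stops without having output arm $i$. Each is infinite if its event never happens.

Consider an instance $\nu$ with $m'$ good arms. If a bad arm is output, then either it is among the first $m'$ outputs or there are at least $m'+1$ outputs. This has probability at most $2\delta$. If the agent stops without some good arm, then it has fewer than $m'$ outputs or a bad arm among the first $m'$. This has probability at most $\delta$. Thus all $2K$ pairs $(\mathcal M_i^\pm,\sigma_i^\pm)$ are claims.

Let $F$ be the event that none of them is unsupported. Lemma 1 gives $\mathbb P_\mu[F^c]\le\eta b/T_\ell$. On $F$, since pull counts only increase,
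$$\tau_\lambda\le t_0\quad\Longrightarrow\quad N(\tau_\lambda)/L'\in\mathcal W_\lambda(\mu).$$

Choose $v\in\mathcal W_\ell(\mu)$ with $|v|=T_\ell$. For $\lambda\le\ell$, define
$$w^\lambda=\begin{cases}N(\min\{\tau_\lambda,t_0\})/L'+\mathbb 1[\tau_\lambda>t_0]\,v&\text{on }F,\\ v&\text{on }F^c.\end{cases}$$
This is always an $\ell$-chain, and it takes finitely many values.

If $\tau_\lambda>t_0$, then $|v|\le\eta\tau_\lambda/L$. Also $\mathbb P_\mu[F^c]\,|v|\le\eta b\le\eta\,\mathbb E|w^\lambda|$. Therefore
$$(1-\eta)\,\mathbb E|w^\lambda|\le\frac{1+\eta}{1-3\eta}\cdot\frac{\mathbb E[\tau_\lambda]}{L}.$$
The result follows from $(1-\eta)(1-3\eta)/(1+\eta)\ge1-5\eta$. ∎

## 6 Conclusion

The output times of GAI can be minimized together for unrelated arms because the optimal allocations are nested. Structure can destroy this nesting. We characterized the resulting trade-off through random chains and attained it on every instance. Its price is at most $e$ under every structure, and this bound is sharp for monotone and for linear models.

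Our results concern Bernoulli means bounded away from $0$ and $1$. The optimal remainder terms remain open, as does the question of which structures allow efficient planning.

## A Proof of Theorem 2

In Appendices A and B, we imagine that the phases continue after the agent stops. Given $U$, the samples, plans and rejections of different phases are then independent.

Fix a check in phase $k$. Condition on $U$, on $x$, on the chain and on the Poisson counts. The rewards in Step 4 are fresh, so $\mathbb E_\mu[e^{S(\mu)}]=1$. Markov's inequality gives $\mathbb P_\mu[S(\mu)\ge\beta_k]\le\delta/(2Kk^2)$.

Each phase has at most $K$ checks, and $\sum_k1/(2k^2)<1$. So with probability at least $1-\delta$, no set containing $\mu$ is ever rejected. On this event no bad arm is output, and the agent does not stop while a good arm remains. This gives Definition 1 for every $\lambda$. ∎

## B Proof of Theorem 3

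Put $a=1/(1-2\eta)\le5/4$. Call phase $k$ *accurate* if $\|x-\mu\|_\infty\le\epsilon_k$. Since $B_k\ge b$, we have $\epsilon_k\le1$ and $r_k\le1$. Every allocation planned in phase $k$ has size at most $\Gamma B_k$.

**Lemma 2.** *Given $U$, each phase is accurate with probability at least $1-p$.*

*Proof.* The variable $Z_i$ in (3) has mean $\mu_i$, and $\mathbb E[Z_i^2]\le f_i^\top V^{-1}f_i\le D$. The Cauchy–Schwarz inequality gives $|Z_i|\le D$, so $|Z_i-\mu_i|\le2D$.

By Bernstein's inequality, the average of $s_k$ copies deviates from $\mu_i$ by more than $\epsilon_k$ with probability at most $2e^{-s_k\epsilon_k^2/(4D)}\le p/K$. Clipping cannot increase the error. A union bound over the arms completes the proof. ∎

**Lemma 3.** *For $x,y,z\in I$, with $\mathbb E_y$ denoting expectation over a reward of mean $y$,*
$$d(y,z)\ge\mathbb E_y[Y_{x,z}]\ge(1-\eta)\,d(x,z)-\frac{(x-y)^2}{2\eta b^2}.\tag{7}$$
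*Consequently, if $x,y\in I^K$, $\|x-y\|_\infty\le\epsilon_k$, $w\in\mathcal W_\lambda(x)$ and $|w|\le2\Gamma B_k$, then $aw\in\mathcal W_\lambda(y)$.*

*Proof.* The first inequality holds because $\mathbb E_y[Y_{x,z}]=d(y,z)-d(y,x)$. For the second, note that $\mathbb E_x[Y_{x,z}]=d(x,z)$. By (6),
$$|\mathbb E_y[Y_{x,z}]-d(x,z)|\le\frac{2|x-y||x-z|}{b}\le2\eta(x-z)^2+\frac{(x-y)^2}{2\eta b^2}.$$
Pinsker's inequality now gives (7).

Summing (7) with weights $w_j$ gives $\mathrm{KL}_w(y,\nu)\ge(1-\eta)\mathrm{KL}_w(x,\nu)-\eta$. So $aw$ excludes at $y$ every set that $w$ excludes at $x$. ∎

**Lemma 4.** *Condition on $U$, on an accurate estimate $x$ in phase $k$, and on the chain drawn. Let $\lambda\le\ell$. With probability at least $1-2p$, check $\lambda$ rejects every set $\mathcal M_i^\pm$ that $w^\lambda$ excludes at $x$. In that case $\tau_\lambda$ occurs no later than this check.*

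*Proof.* Write $w=w^\lambda$ and $n=n_k$. By check $\lambda$, Step 4 has pulled arm $j$ a $\mathrm{Poisson}(nw_j)$ number of times, independently over $j$.

Fix $\nu$ with $\mathrm{KL}_w(x,\nu)\ge1$, and let $u=2b^2\eta$. By (6), $|uY_{x_j,\nu_j}|\le1$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, together with (6) and (7), we get
$$\mathbb E_{\mu_j}\big[e^{-uY_{x_j,\nu_j}}\big]-1\le-u\Big((1-2\eta)\,d(x_j,\nu_j)-\frac{\epsilon_k^2}{2\eta b^2}\Big).$$
Since $|w|\epsilon_k^2\le\eta^2b^2$, the formula for compound Poisson sums yields
$$\log\mathbb E\big[e^{-uS(\nu)}\big]=n\sum_jw_j\Big(\mathbb E_{\mu_j}\big[e^{-uY_{x_j,\nu_j}}\big]-1\Big)\le-un(1-3\eta).$$
Hence $\mathbb P[S(\nu)\le(1-4\eta)n]\le e^{-2b^2\eta^2n}$.

Take an $r_k$-net of each excluded set. These nets contain at most $2K(3/r_k)^D$ points in total. By the choice of $n_k$, with probability at least $1-p$ all of these points satisfy $S(\nu)>(1-4\eta)n$.

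By Markov's inequality, with probability at least $1-p$ Step 4 has made at most $n\Gamma B_k/p$ pulls. By (6), moving $\nu$ by at most $r_k$ then changes $S(\nu)$ by at most $\eta n$.

On both events, $S(\nu)\ge(1-5\eta)n\ge\beta_k$ throughout every excluded set. Since $w\in\mathcal W_\lambda(x)$, the agent has then made $\lambda$ outputs or stopped. ∎

**Lemma 5.** *In an accurate phase of BC-Chain, the planned random chain satisfies*
$$\alpha_\lambda\mathbb E|w^\lambda|\le a^3(1+\eta)\,\rho_\alpha(\mu)\,T_\lambda(\mu)\qquad\text{for all }\lambda\le\ell.$$

*Proof.* For $\lambda\le\ell$ we have $T_\lambda(x)\le B_k$. Apply Lemma 3 from $x$ to $\mu$, and then from $\mu$ to $x$. This gives
$$T_\lambda(\mu)\le aT_\lambda(x),\qquad T_\lambda(x)\le aT_\lambda(\mu).\tag{8}$$
In particular, $\ell\le\bar\ell$. Let $\rho'>\rho_\alpha(\mu)$. Take a random $\ell$-chain $(y^\lambda)$ for $\mu$ with $\alpha_\lambda\mathbb E|y^\lambda|\le\rho'T_\lambda(\mu)$ for all $\lambda\le\ell$.

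We first trim this chain. Choose $v\in\mathcal W_\ell(\mu)$ of size $T_\ell(\mu)$. In each realization, let $\lambda_0$ be the first index with $|y^{\lambda_0}|>T_\ell(\mu)/\eta$, if there is one. Replace $y^\lambda$ by $y^{\lambda_0-1}+v$ for all $\lambda\ge\lambda_0$.

The result is a chain whose sizes are at most $(1+1/\eta)T_\ell(\mu)$. No size has grown by more than a factor $1+\eta$.

By Lemma 3, multiplying the trimmed chain by $a$ gives a chain for $x$. By (8), its sizes are at most $a^2(1+1/\eta)T_\ell(x)\le\Gamma T_\ell(x)$, so it is admissible in Step 3. Again by (8), its objective value is at most $a^2(1+\eta)\rho'$.

The planned chain does at least as well. Apply (8) once more and let $\rho'\downarrow\rho_\alpha(\mu)$. ∎

*Proof of Theorem 3.* Fix $\lambda$ and write $T=T_\lambda(\mu)$. For BC-Chain we may assume that $\alpha_\lambda>0$.

Let $k^*$ be the first phase with $B_k\ge aT$, and write $B_*=B_{k^*}$ and $n_*=n_{k^*}$. Since $aT\ge b$, the variable $H^{-1}\log(B_*/(aT))$ is uniform on $[0,1)$. Therefore
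$$B_*\le ae^HT,\qquad \mathbb E[B_*]=aT\,\frac{e^H-1}{H},\qquad \mathbb E\Big[\sum_{k<k^*}B_k\Big]\le\frac{\mathbb E[B_*]}{e^H-1}=\frac{aT}{H}.\tag{9}$$

We record three bounds on the parameters. First, $s_k\le QB_k$, where
$$Q=\frac{5D\Gamma}{\eta^2b^2}\log\frac{2K}{p}\le C\,\Gamma\eta^{-2}(DH+\Lambda_\lambda).$$
Second, $n_k\le n_{k+1}\le2n_k$. Indeed, $\beta_k$ is at least $\log4$ and increases by at most $\log4$, while $\log(3/r_k)$ is at least $2H$ and increases by $H$. Third, from $B_*\le ae^HT$ and $k^*\le2+\log(aT/b)$,
$$n_*\le\bar n:=\frac{L}{1-5\eta}+C\eta^{-2}(DH+\Lambda_\lambda).$$

In an accurate phase $k\ge k^*$, Lemma 3 gives $T_\lambda(x)\le aT\le B_k$, so $\ell\ge\lambda$. Call a phase $k\ge k^*$ *successful* if it is accurate and the rejections in Lemma 4 occur. By Lemmas 2 and 4, given $U$, these phases fail independently, each with probability at most $3p$.

Condition on $U$, and divide the pulls up to $\tau_\lambda$ into four groups.

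1. The phases before $k^*$, together with Step 1 of phase $k^*$, have expected cost at most
$$(Q+\Gamma\bar n)\sum_{k<k^*}B_k+QB_*.$$

2. If phase $k^*$ is accurate, its checks up to $\lambda$ have expected cost at most $\bar nR$. Here $R=B_*$ for BC-Single. For BC-Chain, Lemma 5 allows $R=a^3(1+\eta)\rho_\alpha(\mu)T/\alpha_\lambda$.

3. The other pulls of phase $k^*$ count only if that phase fails. Given the chain, the Poisson counts after check $\lambda$ are independent of the outcome of that check. The expected cost is therefore at most $3p\,\Gamma\bar nB_*$.

4. Phase $k^*+j$ counts with probability at most $(3p)^j$. Since $6pe^H\le1/2$, the phases with $j\ge1$ have expected cost at most
$$(Q+\Gamma\bar n)B_*\sum_{j\ge1}(6pe^H)^j\le12pe^H(Q+\Gamma\bar n)B_*.$$

By (9) and the definition of $p$, the last two groups together cost at most $15\eta aT(Q+\bar n)$. Averaging over $U$ with (9) gives
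$$\mathbb E[\tau_\lambda]\le\bar n\Big(\mathbb E[R]+\frac{a\Gamma T}{H}+15\eta aT\Big)+QaT\Big(\frac{e^H}{H}+15\eta\Big).$$

For BC-Single, $\Gamma=H=1$ and $\mathbb E[R]=a(e-1)T$. The right side equals $a(e+15\eta)T(\bar n+Q)$, which proves (4).

For BC-Chain, $\Gamma/H=\eta$ and $\alpha_\lambda\le\rho_\alpha(\mu)$. Multiplying by $\alpha_\lambda$ gives
$$\alpha_\lambda\mathbb E[\tau_\lambda]\le(1+C\eta)\,\rho_\alpha(\mu)\,T\,(\bar n+e^HQ).$$
Since $H=2/\eta^2$, all factors polynomial in $1/\eta$ are absorbed into $Ce^{3/\eta^2}$. This proves (5). ∎

## C Proof of Theorem 4

*(a)* For each $j\le\bar\ell$, choose $v^j\in\mathcal W_j(\mu)$ of size $T_j$. Given a bid sequence, put
$$w^\lambda=\sum_{q:\ j_{q-1}<\lambda}v^{j_q}.$$
The last summand has $j_q\ge\lambda$, so this is a chain. Its sizes are the payments $P_\lambda$. Mixtures of bid sequences give random chains.

*(b)* The set $\mathcal B(c)$ is closed, convex and preserved when coordinates increase. It therefore suffices to show that it contains the size vector of every chain.

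Given a chain, assign to each integer interval $[s,j]\subseteq[K]$ the weight
$$z_{s,j}=(w_j^s-w_j^{s-1})/c_j\ge0.$$
By (1), for every $\lambda$,
$$\sum_{s\le\lambda\le j}z_{s,j}\ge1,\qquad\text{and}\qquad|w^\lambda|\ge\sum_{s\le\lambda}\ \sum_{j\ge s}c_jz_{s,j}.\tag{10}$$
The first inequality says that $z$ is a fractional cover of $[K]$ by intervals.

A zero–one matrix whose columns have consecutive ones is totally unimodular, so the polyhedron of such covers has integral vertices (Schrijver, 1986, Chapter 19). Its recession cone is the nonnegative orthant. Hence $z$ dominates a convex combination of integral covers.

From an integral cover $z'$, build a bid sequence as follows. Start with $j_0=0$. While $j_{q-1}<K$, let $[s_q,j_q]$ be an interval of the cover that contains $j_{q-1}+1$. These intervals are distinct, and $j_{q-1}<\lambda$ implies $s_q\le\lambda$. Therefore
$$P_\lambda\le\sum_{s\le\lambda}\ \sum_{j\ge s}c_jz'_{s,j}\qquad\text{for all }\lambda.$$
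Averaging over the integral covers and using (10) shows that $(|w^\lambda|)_\lambda\in\mathcal B(c)$.

*(c)* The upper bound is Corollary 1(c).

Let $\mathrm{bid}(c)=\min\{\rho:\rho c\in\mathcal B(c)\}$. By (a), every instance has $\rho(\mu)\le\mathrm{bid}(T_1,\dots,T_{\bar\ell})$.

The value $\mathrm{bid}(c)$ is unchanged when $c$ is scaled. It does not decrease when $c$ is padded to length $K$ by repeating its last entry. To see this, cut a bid sequence for the padded vector at its first index that is at least $\bar\ell$, and replace that index by $\bar\ell$.

After scaling, every positive nondecreasing vector of length $K$ has the form $c_j=1/d(\mu_j,\xi)$ for some $\mu\in\mathcal M_\downarrow$ with $\mu_K>\xi$. By (b), this instance has price $\mathrm{bid}(c)$. So the two suprema agree.

For the lower bound we use a weighting argument, a version of the dual bound of Chrobak et al. (2008). Let $g=1+K^{-1/2}$, and take $c_j$ proportional to $g^j$. Put $\omega_\lambda=1$ for $\lambda<K$ and $\omega_K=g/(g-1)$. Then
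$$\sum_{\lambda>i}\omega_\lambda g^{-\lambda}=\frac{g^{-i}}{g-1}\quad(0\le i<K),\qquad\sum_\lambda\omega_\lambda=K+\frac1{g-1}.$$
Since $e^u\ge eu$, every bid sequence satisfies
$$\sum_\lambda\omega_\lambda\frac{P_\lambda}{c_\lambda}=\sum_q\frac{g^{\,j_q-j_{q-1}}}{g-1}\ge\frac{eK\log g}{g-1}.$$
The same bound holds for mixtures. Dividing by $\sum_\lambda\omega_\lambda$ and using $\log g\ge K^{-1/2}-1/(2K)$, we obtain
$$\mathrm{bid}(c)\ge\frac{eK\log g}{K(g-1)+1}\ge e\,\frac{\sqrt K-1/2}{\sqrt K+1}\ge e\Big(1-\frac3{2\sqrt K}\Big).\qquad∎$$

## D Proof of Theorem 5

*(a)* Split $K=2^D-1$ arms into blocks of sizes $1,2,\dots,2^{D-1}$. Let $\mathcal M$ consist of the vectors in $I^K$ that are constant on each block. Give the blocks the means of the $D$-armed instance constructed at the end of Appendix C, with costs $c_1<\cdots<c_D$.

Let $W_j$ be the total allocation to block $j$. The set $\mathcal M_i^-$ of an arm in block $j$ is excluded exactly when $W_j\ge c_j$. The blocks before $j$ contain only $2^{j-1}-1$ arms. Hence $w\in\mathcal W_{2^{j-1}}(\mu)$ exactly when $W_i\ge c_i$ for some $i\ge j$, and $T_{2^{j-1}}=c_j$.

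By (1), the block totals of any chain at levels $1,2,4,\dots,2^{D-1}$ form a chain for the ordered instance, with the same sizes. The lower bound of Appendix C therefore applies.

*(b)* We use Theorem 1 of Manurangsi (2026). It assumes the deterministic form of our hypothesis on 3SAT. It states that, for every $\epsilon'\in(0,1)$, no polynomial-time algorithm can distinguish the following two cases, given an $n$-vertex graph and an integer $\kappa$:

- the graph contains a $\kappa$-clique;
- every $\kappa$ vertices span at most $2^{-(\log_2n)^{1-\epsilon'}}\binom\kappa2$ edges.

The reduction is deterministic, so under our hypothesis the conclusion holds for randomized algorithms.

Given a graph and $\kappa\ge2$, let $\lambda=\binom\kappa2$. We may assume that the graph has at least $\lambda$ edges. Create one arm for each vertex and one for each edge, so that $n\le K\le n^2$. Use the linear model
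$$\nu_v=\tfrac12-\theta_v,\qquad\nu_{uv}=\tfrac12+\tfrac12(\theta_u+\theta_v),\qquad\theta\in[-\tfrac14,\tfrac14]^n.$$
Let $\mu$ correspond to $\theta\equiv1/8$. Its good arms are the edges, and its rewards are easy to simulate.

Suppose that an algorithm as in the theorem exists. Let $A=\lceil2^{(\log_2K)^{1-\epsilon}}\rceil$, and choose $\delta$ with $K^c\le L\le2K^c$. Simulate the algorithm on $\mu$ until round $\sigma=\min\{\tau_\lambda,\lceil512A\kappa L\rceil\}$. Accept if it has made $\lambda$ outputs and the first $\lambda$ are edges with at most $520A\kappa$ endpoints in total. This test takes polynomial time.

*Completeness.* Suppose that there is a $\kappa$-clique. If edge $uv$ is bad under $\nu$, then $\nu_u>1/2$ or $\nu_v>1/2$. By Pinsker's inequality, weight $32$ on each clique vertex excludes this for every clique edge. Thus $T_\lambda\le32\kappa$ and $\mathbb E[\tau_\lambda]\le64A\kappa L$.

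Let $\nu^u$ be obtained from $\mu$ by setting $\theta_u=-1/4$. Under $\nu^u$, every edge at $u$ has mean $7/16$ and is bad. Let $E_u$ be the event that $\lambda$ outputs are made by round $\sigma$ and one of the first $\lambda$ is an edge at $u$. Definition 1 gives $\mathbb P_{\nu^u}[E_u]\le\delta$.

The transportation inequality (Kaufmann et al., 2016, Lemma 1), applied as in Kano et al. (2019), gives
$$\mathbb E_\mu\big[\mathrm{KL}_{N(\sigma)}(\mu,\nu^u)\big]\ge d\big(\mathbb P_\mu[E_u],\mathbb P_{\nu^u}[E_u]\big)\ge\mathbb P_\mu[E_u]\,L-\log2.$$
Each arm is changed in at most two of the instances $\nu^u$. Both $d(3/8,3/4)$ and $d(5/8,7/16)$ are below $1/2$. Summing over $u$ therefore gives
$$\sum_u\mathbb P_\mu[E_u]\le\frac{\mathbb E[\sigma]+n\log2}{L}\le65A\kappa.$$
Apply Markov's inequality to $\tau_\lambda$ and to the number of events $E_u$ that occur. The test accepts with probability at least $1-1/8-1/8-\delta\ge1/2$.

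*Soundness.* If the test accepts, some $s$ vertices span at least $\binom\kappa2$ edges, where $\kappa\le s\le520A\kappa$. A uniformly random $\kappa$-subset of these vertices contains each such edge with probability
$$\frac{\kappa(\kappa-1)}{s(s-1)}>10^{-6}A^{-2}.$$
For large $n$, this exceeds $2^{-(\log_2n)^{1-\epsilon/2}}$. So the test never accepts in the second case with $\epsilon'=\epsilon/2$. This contradicts the cited theorem. ∎

## E Proof of Proposition 1

In both parts, the bound on $T$ follows from $d(3/4,1/2)\ge1/8$.

*(a)* Run the algorithm with all means equal to $1/4$. Some arm $i$ is left unpulled during the first $\lfloor K/2\rfloor$ rounds with probability at least $1/2$. So with probability at least $1/2-\delta$, arm $i$ is not pulled and nothing is output during these rounds.

This event has the same probability when $\mu_i$ is raised to $3/4$. On that instance, the agent stops without an output with probability at most $\delta$. Hence $\mathbb P[\tau_1>K/2]\ge1/2-2\delta\ge1/4$.

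*(b)* For $m\in[K]$, let $\mu^{(m)}$ have its first $m$ means equal to $3/4$ and the others equal to $1/4$. Put
$$t=\Big\lfloor4\max_m\mathbb E_{\mu^{(m)}}[\tau_m]\Big\rfloor,$$
which we may assume to be finite. By Markov's inequality and Definition 2, under $\mu^{(m)}$ the agent has made exactly $m$ outputs by round $t$ with probability at least $3/4-2\delta\ge1/2$.

Fix the agent's internal randomness. The number of outputs by round $t$ is then determined by one of at most $2^t$ reward strings. Each string counts for at most one $m$ and has probability at most one. Summing over $m$ and averaging over the internal randomness gives $K/2\le2^t$, which proves the claim. ∎
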